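# A prime-power criterion for approximate fixed points of asymptotically periodic uniformly Hölder mappings in Banach space

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, approximate fixed points are studied for uniformly Hölder continuous self-mappings $S$ of a bounded closed convex set $C$ which are asymptotically $n$-periodic, that is, $\|S^{m+n}x-S^mx\|\to0$ for each $x\in C$. The Hölder constant is unrestricted. If $n$ is a prime power and the Urysohn widths of $C$ tend to zero, then $\inf\|x-Sx\|=0$. This covers some noncompact sets, such as the unit ball of $H_0^1$ in the critical Lebesgue space. If $n$ is not a prime power, then every noncompact bounded closed convex set in every Banach space carries a Lipschitz mapping with $S^{n+1}=S$ and $\inf\|x-Sx\|>0$. The problem is also solved for finite semigroups: there is a noncompact bounded closed convex set on which all Hölder actions have approximate common fixed points if and only if the semigroup is left reversible and its kernel group has prime-power order.

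**MSC:** 47H10, 47H20, 55M20, 55M35

**Keywords:** Approximate fixed point, Common fixed-point problem, Uniformly Hölder continuous mapping, Periodic mapping, Lipschitz retraction

## 1. Introduction

The role of compactness in Schauder's theorem has been examined for smaller and smaller classes of mappings. In 1955, Klee [1] found a continuous fixed-point-free mapping on every noncompact closed convex set. In 1985, Lin and Sternfeld [2] found a Lipschitz one without approximate fixed points. When all the iterates are controlled, the classical existence theorems require a small Lipschitz constant; see Goebel and Kirk [3] for uniformly Lipschitz mappings, and Goebel and Złotkiewicz [4] for involutions. In 2023, Barroso and Ferreira [5] asked for uniformly Lipschitz and uniformly Hölder versions of the theorem in [2], and obtained examples on particular sets.

In 2011, Qu and Cheng [6] used uniformly Hölder continuous mappings in a strong convergence theorem for a common fixed-point problem, whose solvability is assumed. There the Hölder condition turns information about the powers of a mapping into information about the mapping itself. In their Examples 2.1 and 2.2 one has $S^3=S^2$, so that uniformity over the iterates is automatic. This suggests asking what periodicity of the powers implies about solvability when no nonexpansiveness is available.

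In what follows, $E$ is a real Banach space and $C$ is a nonempty bounded closed convex subset of $E$. The number $1$ counts as a prime power. For a self-mapping $S$ and a finite family $\{S_a\}$ of self-mappings of $C$, put

$$\operatorname{disp}(S)=\inf_{x\in C}\|x-Sx\|,\qquad \operatorname{disp}\{S_a\}=\inf_{x\in C}\max_a\|x-S_ax\|.$$

We consider two problems.

**(A)** For which $n$ is there a noncompact $C$ on which every uniformly Hölder continuous, asymptotically $n$-periodic mapping has displacement zero?

**(B)** For which finite semigroups is there a noncompact $C$ on which every Hölder action has displacement zero?

Motivated by [2,5,6], we solve both problems. The answer to (A) is the set of prime powers. For instance, on the unit ball of $H_0^1$ with the critical Lebesgue norm, each of the relations $S^{n+1}=S$ with $n=2,3,4,5,7,8,9$ forces a Hölder mapping to have approximate fixed points. The relation $S^7=S$ does so only on compact sets. The answer to (B) is given in Corollary 3.2. Our positive results give approximate fixed points rather than exact ones (see Remark 3.1).

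The distinction between prime powers and other integers comes from the theory of transformation groups. Smith [7] proved the fixed-point theorem for prime-power periods on finite-dimensional contractible spaces, and Conner and Floyd [8] gave counterexamples for other periods. The Borsuk–Ulam theorems used below are known [9–11]. Periodic homeomorphisms of infinite-dimensional compact convex sets were recently studied by van Mill and West [12].

The complexes in [8] are infinite mapping telescopes. They have infinite path diameter, so they cannot be Lipschitz images of a bounded convex set. Our main construction replaces them by finite-dimensional complexes which can be contracted by a single Lipschitz homotopy. It uses two standard devices, the Eilenberg swindle and joins of complexes with coprime torsion. The plan of placing an absolute Lipschitz retract inside $C$ is due to Lin and Sternfeld [2].

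## 2. Preliminaries

**Definition 2.1.** A mapping $S:C\to C$ is called

(1) *uniformly Hölder continuous* with order $\Theta\in(0,1]$ (see [6]) if, for some $L>0$,
$$\|S^mx-S^my\|\le L\|x-y\|^\Theta,\quad\forall x,y\in C,\ \forall m\ge1;$$

(2) *asymptotically $n$-periodic* if $\|S^{m+n}x-S^mx\|\to0$ as $m\to\infty$, for each $x\in C$.

Since $C$ is bounded, a mapping which satisfies (1) with $\Theta=1$ satisfies it with every $\Theta\in(0,1]$.

**Definition 2.2.** An *action* of a finite semigroup $\Sigma$ on $C$ is a family $\{S_a\}_{a\in\Sigma}$ of self-mappings with $S_{ab}=S_aS_b$. It is called continuous, Hölder or Lipschitz if each $S_a$ is so. An identity element of $\Sigma$ is not required to act as the identity mapping.

**Remark 2.1.** We use the following facts on finite semigroups (see [13]).

(i) The minimal ideal of $\Sigma$ is the union of the minimal right ideals. It contains an idempotent $e$, and $G=e\Sigma e$ is a group, unique up to isomorphism. We call it the *kernel group*.

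(ii) If $I$ is a minimal right ideal, then so is $aI$ for each $a\in\Sigma$.

(iii) $\Sigma$ is called *left reversible* if any two right ideals meet, or equivalently, if there is only one minimal right ideal. In that case the minimal ideal is $e\Sigma$. Hence $ae=eae$, and $\theta(a)=ae$ is a homomorphism of $\Sigma$ onto $G$.

The Kuratowski measure $\alpha(C)$ is the infimum of those $\varepsilon$ for which $C$ has a finite cover by sets of diameter at most $\varepsilon$. It vanishes exactly when $C$ is compact. A cover has *order at most $k$* if no point belongs to more than $k$ of its members.

**Definition 2.3.** The number $w(C)$ is the infimum of those $\varepsilon$ for which $C$ has a relatively open cover of finite order by sets of diameter at most $\varepsilon$.

Thus $w(C)$ is the limit of the Urysohn widths of $C$. It does not increase on passing to subsets.

**Lemma 2.1.** *Let $c:C\to c_0$ be continuous, with $\|c(x)\|_r\le M$ on $C$ for some $1\le r<\infty$. Suppose that $\|x-y\|\le M\|c(x)-c(y)\|_\infty^\beta$ on $C$ for some $\beta>0$. Then $w(C)=0$.*

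**Proof.** Fix $\delta>0$. For each finitely supported sequence $a$ with entries in $3\delta\mathbb Z$, let
$$O_a=\{x\in C:\|c(x)-a\|_\infty<2\delta\}.$$
These open sets cover $C$ and have diameter at most $M(4\delta)^\beta$. If $x\in O_a$, then $a_i=0$ whenever $|c_i(x)|\le\delta$. There are at most $(M/\delta)^r$ other indices, and each allows at most two values of $a_i$. So the cover has finite order. □

**Example 2.1.** If $E$ is uniformly smooth and $C$ is noncompact, then $C$ contains a noncompact closed convex set $C_0$ with $w(C_0)=0$.

In fact, by reflexivity there are $u,u_j\in C$ such that $v_j=u_j-u$ is weakly null and bounded away from zero. After passing to a subsequence, $\{v_j\}$ is basic. By James' theorem on seminormalized basic sequences in superreflexive spaces [14], there are $r>1$ and $M$ with
$$M^{-1}\|t\|_\infty\le\Big\|\sum t_jv_j\Big\|\le M\|t\|_r .$$
Take $C_0=\{u+\sum t_jv_j:t_j\ge0,\ \sum t_j\le1\}$. Since $\|t\|_r\le\|t\|_1^{1/r}\|t\|_\infty^{1-1/r}$, Lemma 2.1 applies to the coefficient mapping.

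**Example 2.2.** Let $D\subset\mathbb R^d$ be nonempty, bounded and open, with $d\ge3$, and let $2^*=2d/(d-2)$. The set
$$B=\{u\in H_0^1(D):\|\nabla u\|_2\le1\}$$
is bounded, closed, convex and noncompact in $L^{2^*}(D)$. Let $c(u)$ be the coefficients of $u$ in a sufficiently smooth wavelet basis of $\mathbb R^d$, normalized in $L^{2^*}$. The standard coefficient estimates and the refined Sobolev inequality (see [15,16]) give
$$\|c(u)\|_2\le M\|\nabla u\|_2,\qquad \|c(u)\|_\infty\le M\|u\|_{2^*},\qquad \|u\|_{2^*}\le M\|\nabla u\|_2^{1-2/d}\|c(u)\|_\infty^{2/d}.$$
Hence $w(B)=0$ in $L^{2^*}(D)$, by Lemma 2.1.

**Lemma 2.2.** *If $\varepsilon>w(C)$, then there is an integer $M$ such that each separable set $D\subset C$ admits a continuous mapping $u:D\to\mathbb R^M$ whose fibres have diameter at most $\varepsilon$.*

**Proof.** Take an open cover of $C$ of order at most $k$ by sets of diameter at most $\varepsilon$, and put $M=2k$. Countably many members $O_1,O_2,\dots$ cover $D$. Let $\{\psi_j\}$ be a locally finite partition of unity on $D$ with $\psi_j=0$ outside $O_j$, and set
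$$u(x)=\Big(\sum_jj^{\,l}\psi_j(x)\Big)_{l=0}^{2k-1}.$$
At most $2k$ of the numbers $\psi_j(x)-\psi_j(y)$ are nonzero. If $u(x)=u(y)$, they all vanish, by Vandermonde's determinant. Then $x$ and $y$ lie in a common $O_j$. □

For a finite group $G$, let $EG$ be a countable contractible CW complex with a free cellular action of $G$.

**Lemma 2.3** (see [9–11]). *Let $p$ be a prime and $M\ge1$.*

(1) *Let $n>1$ be a power of $p$ and $\zeta=\exp(2\pi\sqrt{-1}/n)$. For large $N$, each continuous mapping from the unit sphere of $\mathbb C^N$ into $\mathbb R^M$ is constant on some orbit $\{\zeta^jz:0\le j<n\}$.*

(2) *If $G$ is a finite $p$-group, then each continuous mapping $EG\to\mathbb R^M$ is constant on some orbit.*

**Proof.** In (1), put $G=\mathbb Z/n$. Let $W$ be the representation consisting of the functions $G\to\mathbb C^M$ with sum zero. Its unit sphere $S(W)$ has no $G$-fixed point. Suppose that $u$ is constant on no orbit. Subtracting the mean from $g\mapsto u(g^{-1}z)$ and normalizing, we obtain an equivariant mapping into $S(W)$.

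Jackowski's theorem [10] says that, for a finite $p$-group $G$, a compact Hausdorff $G$-space which receives an equivariant mapping from $EG$ has a fixed point. This proves (2).

For (1), we recall the usual argument. By the Thom isomorphism in equivariant $K$-theory [17], the kernel of $R(G)\to K_G(S(V))$ is generated by the Euler class of the complex representation $V$. So an equivariant mapping $S(\mathbb C^N)\to S(W)$ makes the Euler class of $\mathbb C^N$ divide that of $W$. Evaluating characters at a generator, we see that $(1-\zeta)^N$ divides
$$\prod_{j=1}^{n-1}(1-\zeta^j)^M=n^M$$
in $\mathbb Z[\zeta]$. The field norm of $1-\zeta$ is $p$, so this fails for large $N$. □

Now let $K$ be a simplicial complex with countable vertex set $\mathcal V$ and finite dimension $d$. We regard the empty set as a simplex, and put
$$cK=\{x\in\ell_1(\mathcal V):x\ge0,\ \operatorname{supp}x\in K,\ \|x\|_1\le1\},\qquad |K|=\{x\in cK:\|x\|_1=1\}.$$
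Both sets carry the $\ell_1$ metric, for which simplicial mappings are nonexpansive. For $\sigma\in K$, let $c\sigma$ be the set of points of $cK$ supported in $\sigma$.

**Remark 2.2.** A mapping which is $L$-Lipschitz on each $c\sigma$ is $L$-Lipschitz on $cK$. Indeed, the coordinatewise minimum $z$ of $x$ and $y$ shares such a simplex with each of them, and $\|x-z\|_1+\|z-y\|_1=\|x-y\|_1$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The *ultrapower* $K^{\mathcal U}$ is the following simplicial complex. Its vertices are the classes of sequences in $\mathcal V$ modulo $\mathcal U$. Finitely many classes span a simplex if their $l$th terms do so for $\mathcal U$-almost all $l$. Homotopy and homology of $K^{\mathcal U}$ refer to its usual CW realization. The next lemma is in the spirit of the extension theorems in [18].

**Lemma 2.4.** *If $K^{\mathcal U}$ is contractible, then there is a Lipschitz mapping $r:\ell_\infty(\mathcal V)\to|K|$ which is the identity on $|K|$.*

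**Proof.** The argument has three steps.

**Step 1.** Show that for each $m$ there is $m'$ with the following property: if a nonempty subcomplex $P$ has at most $m$ vertices, then the inclusion of $|P|$ extends to an $m'$-Lipschitz mapping $H_P:cP\to|Q|$, where $Q\supset P$ is a subcomplex with at most $m'$ vertices.

Suppose that, for each $l$, some $P_l$ with at most $m$ vertices is null-homotopic in no subcomplex with at most $l$ vertices. The ultraproduct $P$ of the $P_l$ is a finite subcomplex of $K^{\mathcal U}$, so it is null-homotopic in a finite subcomplex $Q$. Choosing representatives of the vertices of $Q$, we obtain, for $\mathcal U$-almost all $l$, a pair $(Q_l,P_l)$ in $K$ isomorphic to $(Q,P)$. This is a contradiction for large $l$.

So the size of $Q$ can be bounded in terms of $m$, and only finitely many isomorphism types of pairs $(Q,P)$ are needed. For each type, relative simplicial approximation gives a piecewise linear, hence Lipschitz, extension.

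**Step 2.** Show that there is a Lipschitz retraction $h:cK\to|K|$.

Let $h$ be the identity on $|K|$ and let $h(0)$ be a vertex. Suppose that $h$ is defined on $c\tau$ for all $\tau$ with fewer than $j$ vertices. Suppose also that each such restriction is $L_{j-1}$-Lipschitz, with values in a subcomplex having at most $L_{j-1}$ vertices.

Let $\sigma$ have $j$ vertices. On the boundary of $c\sigma$, the mapping $h$ is Lipschitz and takes values in a finite subcomplex $P$. Both its constant and the size of $P$ are bounded in terms of $j$ and $L_{j-1}$. With $z$ the barycentre of $c\sigma$, set
$$h((1-t)z+ty)=H_P(t\,h(y)),\quad y\in\partial(c\sigma),\ t\in[0,1].$$
By Step 1, the induction hypothesis holds with some $L_j$ independent of $\sigma$. The induction ends at $j=d+1$, and Remark 2.2 applies.

**Step 3.** Extend $h$ to $\ell_\infty(\mathcal V)$.

Put $\lambda(x)=\inf\{t\ge0:\{v:x_v>t\}\in K\}$. This function is 1-Lipschitz. The infimum is attained, since simplices have at most $d+1$ vertices. Hence $Tx=((x_v-\lambda(x))_+)_v$ is supported on a simplex, and
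$$\|Tx-Ty\|_1\le4(d+1)\|x-y\|_\infty.$$
Moreover, $T$ is the identity on $|K|$. Take $r(x)=h(Tx/\max\{1,\|Tx\|_1\})$. □

**Lemma 2.5.** *Suppose that $K^{\mathcal U}$ is contractible and $\alpha=\alpha(C)>0$. Then there are a $2\alpha$-Lipschitz mapping $\iota:|K|\to C$ and an $(L_K/\alpha)$-Lipschitz mapping $\rho:E\to|K|$ with $\rho\iota=\mathrm{id}$, where $L_K$ depends only on $K$.*

**Proof.** Write $C$ as a finite union of sets of diameter at most $2\alpha$. One of them, say $D$, has $\alpha(D)=\alpha$. Fix $u_0\in D$. The set $D-u_0$ cannot lie within distance $\alpha/3$ of a finite-dimensional subspace, since this would give $\alpha(D)\le2\alpha/3$. So we can choose $v_1,v_2,\dots\in D-u_0$ with
$$\|v_j\|\le2\alpha,\qquad\operatorname{dist}(v_j,\operatorname{span}\{v_i:i<j\})\ge\alpha/3.$$

Let $y=\sum t_jv_j$ have at most $s$ nonzero coefficients. The last of them has modulus at most $3\|y\|/\alpha$, and deleting its term leaves a vector of norm at most $7\|y\|$. By induction, $\|t\|_1\le7^s\|y\|/\alpha$.

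Identify $\mathcal V$ with a subset of $\mathbb N$ and put $\iota(x)=u_0+\sum x_jv_j\in C$. Then
$$7^{-2d-2}\alpha\|x-y\|_1\le\|\iota x-\iota y\|\le2\alpha\|x-y\|_1,\quad\forall x,y\in|K|.$$
Extend each coordinate of $\iota^{-1}$ to a function $E\to[0,1]$ without increasing its Lipschitz constant. Composing the resulting mapping $E\to\ell_\infty(\mathcal V)$ with $r$ gives $\rho$. □

**Lemma 2.6.** *Let $G$ be a finite group whose order is not a prime power. Then $G$ acts by simplicial automorphisms on a countable finite-dimensional complex $K$ such that $K^{\mathcal U}$ is contractible and no point of $|K|$ is fixed by $G$.*

**Proof.** In Steps 1–3, fix a subgroup $H$ of index $m\ge2$. Put $\Omega=G/H$, and let $o\in\Omega$ be the coset $H$.

**Step 1.** Construct a family of spheres and attaching mappings.

Let $X$ be the unit sphere of $\{z\in\mathbb C^\Omega:\sum z_\omega=0\}$. It has dimension $k=2m-3\ge1$. The group $G$ preserves its orientation and has no fixed point in it. Let $x_\omega\in X$ be the normalization of $e_\omega-m^{-1}(1,\dots,1)$, so that $gx_\omega=x_{g\omega}$.

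Take the boundary of the convex hull of the points $x_\omega$ and $\sqrt{-1}\,x_\omega$, subdivide it barycentrically, and project it radially onto $X$. This triangulation is invariant, and the stabilizer of each simplex fixes that simplex pointwise.

For $i\ge1$ and $\omega\in\Omega$, glue a copy $X_{i,\omega}$ of $X$ to $X$ by identifying their points $x_\omega$. Let $g$ send $z\in X_{i,\omega}$ to $gz\in X_{i,g\omega}$. Put
$$Y_0=X,\qquad Y_i=X\cup\bigcup_\omega X_{i,\omega},\qquad Y=\bigcup_iY_i.$$
The reduced integral homology of $Y$ lies in degree $k$ and is free on the fundamental classes $s_0=[X]$ and $b_{i,\omega}=[X_{i,\omega}]$. Write $s_i=\sum_\omega b_{i,\omega}$ for $i\ge1$. We claim that there is an $H$-equivariant mapping $\varphi_i:X\to Y_{i-1}\cup Y_i$ with
$$(\varphi_i)_*[X]=s_{i-1}-s_i+m\,b_{i,o}.\tag{2.1}$$

The group $H$ fixes pointwise the circle of unit complex multiples of $x_o$. By stereographic projection, the based $H$-space $(X,x_o)$ is the one-point compactification of a representation with a trivial real summand. So based $H$-mappings defined on $X$ can be added and reversed along this summand, and their homology classes form a subgroup. The inclusions show that this subgroup contains $s_0$ and $b_{i,o}$.

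To obtain $s_i$, use geodesic polar coordinates $(t,\xi)$, $0\le t\le\pi$, about each $x_\omega$. For small $\varepsilon>0$, send
$$(t,\xi)\mapsto\begin{cases}(\pi(1-t/\varepsilon),\xi)\in X_{i,\omega},&0\le t\le\varepsilon,\\ (2t-2\varepsilon,\xi)\in X,&\varepsilon\le t\le2\varepsilon,\end{cases}$$
and fix all other points. This mapping is $G$-equivariant and has class $s_0-s_i$. The image of $x_o$ is joined to $x_o$ by an arc fixed pointwise by $H$, so the mapping is $H$-homotopic to a based one. The same applies to $s_{i-1}$ when $i\ge2$. This proves the claim.

By equivariant simplicial approximation (see [19]), we may take $\varphi_1$ and $\varphi_2$ to be simplicial on an iterated barycentric subdivision $X'$ of $X$. For $i>2$, take $\varphi_i$ to be $\varphi_2$ with the indices shifted. For $\omega=go$, put $\varphi_{i,\omega}=g\varphi_ig^{-1}$. This is independent of the choice of $g$.

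**Step 2.** Construct a complex $A$ without $G$-fixed points.

For each $(i,\omega)$, add to $Y$ a new copy of $X'$ and a new vertex $v_{i,\omega}$. For each simplex $\sigma$ of this copy, add the simplices
$$\sigma\cup\varphi_{i,\omega}(\sigma),\qquad\sigma\cup\{v_{i,\omega}\},$$
together with their faces. The simplices of the first kind deform linearly into $Y$ along $\varphi_{i,\omega}$. So, up to homotopy relative to $Y$, we have attached one $(k+1)$-cell $a_{i,\omega}$ along $\varphi_{i,\omega}$.

The resulting complex $A$ is countable and finite-dimensional. The action extends to $A$, with $g$ carrying the piece $(i,\omega)$ to the piece $(i,g\omega)$. Every point outside $X$ has a unique label $\omega$, and $G$ fixes no label. Hence $A$ has no $G$-fixed point.

**Step 3.** Show that $A^{\mathcal U}$ is connected and that its reduced homology is annihilated by $m^2$.

Apart from one finite part, $A$ consists of copies of a fixed finite piece indexed by $i$. The way two copies are glued depends only on whether their indices are consecutive. Thus $A^{\mathcal U}$ is given by the same construction with $\mathbb N=\{1,2,\dots\}$ replaced by $\mathbb N^{\mathcal U}$. In particular, it is connected. On $\mathbb N^{\mathcal U}$, the successor mapping is still a bijection onto the complement of $\{1\}$.

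By (2.1), the only possibly nonzero reduced homology groups are the kernel and cokernel of the homomorphism of free abelian groups
$$\partial a_{i,\omega}=s_{i-1}-s_i+m\,b_{i,\omega},\quad i\in\mathbb N^{\mathcal U},\ \omega\in\Omega.$$
Put $t_i=\sum_\omega a_{i,\omega}$. Then $\partial t_i=ms_{i-1}$, and so
$$ms_0=\partial t_1,\qquad m^2b_{i,\omega}=\partial(ma_{i,\omega}-t_i+t_{i+1}).$$
Hence $m^2$ annihilates the cokernel.

Suppose that a finite sum $\sum c_{i,\omega}a_{i,\omega}$ lies in the kernel, and put $c_i=\sum_\omega c_{i,\omega}$. The coefficients of $s_0$ and $b_{i,\omega}$ give
$$c_1=0,\qquad c_{i+1}-c_i+mc_{i,\omega}=0.$$
Summing over $\omega$ yields $c_{i+1}=0$. Thus every $c_i$ vanishes, and then so does every $c_{i,\omega}$. The kernel is zero.

**Step 4.** Construct $K$.

Choose one Sylow subgroup for each prime dividing $|G|$. There are $q\ge2$ of them. Their indices $m_1,\dots,m_q$ are at least $2$ and have greatest common divisor $1$. Let $A_1,\dots,A_q$ be the corresponding complexes, and let $K$ be their join. A $G$-fixed point of $|K|$ would have a nonzero fixed component in some factor, so there is none.

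The complex $K^{\mathcal U}$ is the join of the connected complexes $A_j^{\mathcal U}$, so it is simply connected. Up to a shift, its augmented chain complex is the tensor product of theirs. After inverting $m_j$, the $j$th factor is a bounded exact complex of free modules, and is therefore chain contractible. Consequently each reduced homology class of $K^{\mathcal U}$ is annihilated by a power of each $m_j$, and so it is zero. The theorems of Hurewicz and Whitehead show that $K^{\mathcal U}$ is contractible. □

## 3. Approximate fixed-point theorems and their converses

**Theorem 3.1.** *Let $\Sigma$ be a finite semigroup, and consider the conditions*

(C₁) *$\Sigma$ is left reversible;*

(C₂) *the kernel group of $\Sigma$ has prime-power order.*

*If both hold, then*

(1) *every continuous action of $\Sigma$ on a nonempty bounded closed convex set $C$ satisfies $\operatorname{disp}\{S_a\}\le w(C)$.*

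*If either fails, then there is a constant $L$, depending only on $\Sigma$, such that every noncompact bounded closed convex subset $C$ of every Banach space $E$ carries*

(2) *an $L$-Lipschitz action with $\operatorname{disp}\{S_a\}\ge\alpha(C)/L$;*

(3) *an $L$-Lipschitz action with $\operatorname{disp}\{S_a\}=0$ and no common fixed point.*

*The actions in (2) and (3) are restrictions of $L$-Lipschitz actions on $E$ with values in $C$, for which the same conclusions hold on $E$.*

**Proof.** We divide the proof into four steps.

**Step 1.** Show that (1) holds.

Use the notation of Remark 2.1. Since $S_e$ is a continuous retraction, $R=S_e(C)$ is contractible. For $x\in R$ we have
$$S_ax=S_{ae}x=S_{\theta(a)}x\in R,$$
and $G$ acts on $R$ by homeomorphisms. Extending over one orbit of cells at a time, we obtain an equivariant mapping $\gamma:EG\to R$. Its image is separable.

Let $\varepsilon>w(C)$, and take $u$ on this image as in Lemma 2.2. By Lemma 2.3(2), $u\gamma$ is constant on the orbit of some $z$. For $x=\gamma(z)$, it follows that $u(S_ax)=u(x)$ for all $a$. Thus $\max_a\|x-S_ax\|\le\varepsilon$.

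**Step 2.** Show that, if (C₁) or (C₂) fails, then $\Sigma$ acts simplicially on a countable complex $K$ of finite dimension $d$, with $K^{\mathcal U}$ contractible and
$$\max_{a\in\Sigma}\|y-ay\|_1\ge\frac1{d+1},\quad\forall y\in|K|.\tag{3.1}$$

If (C₁) fails, let $K$ be the full simplex whose vertices are the minimal right ideals. Then $K^{\mathcal U}=K$, and $\Sigma$ acts by Remark 2.1(ii). An element of a minimal right ideal $I$ sends every vertex to $I$. Thus the action contains two constant mappings whose values are at distance $2$, and (3.1) follows.

If (C₁) holds and (C₂) fails, apply Lemma 2.6 to $G$ and let $\Sigma$ act through $\theta$. For $y\in|K|$, the coordinatewise minimum of the points $gy$, $g\in G$, is a $G$-fixed element of $cK$. It must be zero, since otherwise it could be normalized. Choose a vertex $v$ with $y_v\ge1/(d+1)$. Then $(gy)_v=0$ for some $g$, which gives (3.1).

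**Step 3.** Show that (2) holds.

Take $\iota$ and $\rho$ from Lemma 2.5, and define
$$S_ax=\iota(a\rho(x)),\quad x\in E.$$
Since $\rho\iota=\mathrm{id}$, this is an action. Each $S_a$ is $2L_K$-Lipschitz and has values in $C$. By (3.1),
$$\frac1{d+1}\le\max_a\|\rho x-\rho S_ax\|_1\le\frac{L_K}{\alpha(C)}\max_a\|x-S_ax\|,\quad\forall x\in E.$$

**Step 4.** Show that (3) holds.

Let $K'$ be the join of $K$ with a discrete set $\{e_2,e_3,\dots\}$ of new vertices, each fixed by $\Sigma$. Its ultrapower is contractible, being a join with the contractible complex $K^{\mathcal U}$. The points of $|K'|$ have the form
$$[y,l]=y+(1-\|y\|_1)e_l,\quad y\in cK,\ l\ge2.$$
Let $h:cK\to|K|$ be the retraction from the proof of Lemma 2.4, and put
$$h_l(y)=\begin{cases}h(ly)/l,&\|y\|_1\le1/l,\\ y,&\|y\|_1\ge1/l,\end{cases}\qquad Q[y,l]=[h_l(y),l].$$

By Remark 2.2, the mappings $h_l$ have a common Lipschitz constant. This controls $Q$ on pairs of points with the same $l$. For a pair with different indices, either both points are fixed by $Q$ or their distance is at least $1/2$. Since $|K'|$ has diameter $2$, the mapping $Q$ is Lipschitz.

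The mapping $Q$ retracts $|K'|$ onto the invariant set
$$R'=\{[y,l]:\|y\|_1\ge1/l\}.$$
By (3.1), $R'$ contains no common fixed point. However, each $a$ moves a point $[y,l]$ with $\|y\|_1=1/l$ by at most $2/l$.

Apply Lemma 2.5 to $K'$, obtaining $\iota'$ and $\rho'$. Then $S_ax=\iota'(aQ\rho'(x))$ is an action with the required properties. All the Lipschitz constants depend only on $\Sigma$. □

For a single uniformly Hölder continuous mapping, periodicity is needed only in the limit along each orbit.

**Theorem 3.2.** *Let $n\ge1$, and let $C$ be a nonempty bounded closed convex subset of a Banach space.*

(1) *If $n$ is a prime power, then every uniformly Hölder continuous, asymptotically $n$-periodic mapping $S:C\to C$ satisfies*
$$\operatorname{disp}(S)\le w(C).$$

(2) *If $n$ is not a prime power and $C$ is noncompact, then there is a mapping $S:C\to C$ whose iterates are all $L_n$-Lipschitz, such that*
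$$S^{n+1}=S,\qquad\operatorname{disp}(S)\ge\alpha(C)/L_n>0.$$
*Here $L_n$ depends only on $n$.*

**Proof.** For (2), apply Theorem 3.1(2) to $\mathbb Z/n$, with $L\ge1$, and let $S$ represent a generator. It suffices to note that $\|x-S^jx\|\le nL\|x-Sx\|$ for $1\le j\le n$.

Assertion (1) is immediate for $n=1$, so let $n>1$. With the constants of Definition 2.1, put $\mu(t)=\max\{t,Lt^\Theta\}$. This is a modulus of continuity for every $S^m$, $m\ge0$. In particular,
$$\|S^{m+n}x-S^mx\|\to0\quad\text{uniformly on compact subsets of }C.\tag{3.2}$$

Fix $\varepsilon>w(C)$. Choose $M$ by Lemma 2.2, and then $N$ by Lemma 2.3(1). Give the unit sphere $P$ of $\mathbb C^N$ a finite triangulation invariant under $\zeta$. A continuous mapping $\gamma$ from an invariant subcomplex into $C$ will be called a *$\delta$-mapping* if $\|S\gamma(z)-\gamma(\zeta z)\|\le\delta$ on that subcomplex.

**Step 1.** Show that every invariant subcomplex has a $\delta$-mapping for every $\delta>0$.

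We use induction on the number of orbits of simplices, starting from the empty subcomplex. Suppose that the assertion holds for $P'$. Add the orbit of a new simplex $\sigma$ with $\partial\sigma\subset P'$. Since the action is free, the simplices $\zeta^j\sigma$, $0\le j<n$, have disjoint interiors.

Let $\psi$ be an $\eta$-mapping on $P'$, and put $\eta_1=n\mu(\eta)$. Telescoping gives
$$\|S^j\psi(z)-\psi(\zeta^jz)\|\le\eta_1,\quad z\in P',\ 0\le j<n.$$
By convexity of $C$, we can extend $\psi$ continuously over $\sigma$. We can then extend it over each $\zeta^j\sigma$, $1\le j<n$, so that
$$\|\psi(\zeta^jz)-S^j\psi(z)\|\le2\eta_1,\quad z\in\sigma.\tag{3.3}$$
In fact, let $\chi$ be any continuous extension over $\zeta^j\sigma$. Take a continuous function $\lambda:\sigma\to[0,1]$ which equals $1$ on $\partial\sigma$ and vanishes wherever $\|\chi(\zeta^jz)-S^j\psi(z)\|\ge2\eta_1$. Then put
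$$\psi(\zeta^jz)=\lambda(z)\chi(\zeta^jz)+(1-\lambda(z))S^j\psi(z).$$

By (3.2), choose $m$ with $\|S^{m+n}\psi(z)-S^m\psi(z)\|\le\eta$ on $\sigma$, and set $\gamma=S^m\psi$. On $P'$, this is a $\mu(\eta)$-mapping.

Let $z\in\sigma$ and $0\le j<n$. By (3.3), the point $S\gamma(\zeta^jz)$ is within $\mu(2\eta_1)$ of $S^{m+j+1}\psi(z)$. The same is true of $\gamma(\zeta^{j+1}z)$: this follows from (3.3) if $j+1<n$, and from the choice of $m$ if $j+1=n$. Hence $\gamma$ is a $2\mu(2\eta_1)$-mapping. This error tends to zero with $\eta$, which completes the induction.

**Step 2.** Show that $\operatorname{disp}(S)\le\varepsilon$.

Let $\gamma$ be a $\delta$-mapping on $P$, and take $u:\gamma(P)\to\mathbb R^M$ from Lemma 2.2. By Lemma 2.3(1), there is $z$ with $u\gamma(z)=u\gamma(\zeta z)$. Therefore
$$\|\gamma(z)-S\gamma(z)\|\le\|\gamma(z)-\gamma(\zeta z)\|+\delta\le\varepsilon+\delta.$$
Let $\delta\downarrow0$ and then $\varepsilon\downarrow w(C)$. □

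Combining the two theorems with Example 2.1, we obtain the solutions of (A) and (B).

**Corollary 3.1.** *For $n\ge1$, the following statements are equivalent:*

(a) *$n$ is a prime power;*

(b) *in a uniformly smooth space, every noncompact bounded closed convex set has a noncompact closed convex subset on which all uniformly Hölder continuous, asymptotically $n$-periodic self-mappings have displacement zero;*

(c) *some Banach space has a noncompact bounded closed convex subset on which all Lipschitz self-mappings with $S^{n+1}=S$ have displacement zero.*

*Moreover, a nonempty bounded closed convex set is compact if and only if each of its Lipschitz self-mappings with $S^7=S$ has a fixed point.* □

**Corollary 3.2.** *A finite semigroup satisfies (C₁) and (C₂) if and only if there is a noncompact bounded closed convex set on which all its Hölder actions have displacement zero. The same is true with "continuous" or "Lipschitz" in place of "Hölder".* □

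In particular, $\mathbb Z/2\times\mathbb Z/3$ yields two commuting Lipschitz mappings on every noncompact $C$, with $S_1^3=S_1$ and $S_2^4=S_2$, which have no approximate common fixed points. When only one prime is involved, countable families can be treated.

**Corollary 3.3.** *Suppose that $w(C)=0$. Let $\{S_i\}_{i=1}^\infty$ be commuting continuous self-mappings of $C$ with $S_i^{m_i+n_i}=S_i^{m_i}$, where $m_i\ge1$ and all $n_i$ are powers of one prime $p$. Then there is a sequence $\{x_k\}\subset C$ with $\|x_k-S_ix_k\|\to0$ for every $i$.*

**Proof.** The mappings $S_1,\dots,S_k$ generate a finite commutative semigroup. Its kernel group is abelian and is generated by the elements $\theta(S_i)$, whose orders divide $n_i$. So it is a $p$-group. By Theorem 3.1(1), there is $x_k$ with $\max_{i\le k}\|x_k-S_ix_k\|<1/k$. □

The last corollary is a by-product. It answers the questions (Q1)–(Q4) of [5] by means of mappings with at most six distinct positive iterates.

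**Corollary 3.4.** *Let $C$ be noncompact, $\Theta\in(0,1)$ and $\kappa>0$. There is a uniformly Lipschitz mapping $S:C\to C$ with $S^7=S$, without fixed points, such that*
$$\|S^mx-S^my\|\le\kappa\|x-y\|^\Theta,\quad\forall x,y\in C,\ \forall m\ge1.$$
*One may require either $\operatorname{disp}(S)>0$ or $\operatorname{disp}(S)=0$.*

**Proof.** Apply Theorem 3.1(2) or (3), with $\Sigma=\mathbb Z/6$, to a homothetic copy of $C$ of small diameter $\delta$ lying inside $C$. Restrict the resulting action on $E$ to $C$, and let $S$ represent a generator. It remains to use $\min\{Lt,\delta\}\le L^\Theta\delta^{1-\Theta}t^\Theta$. □

**Example 3.1.** Let $B$ be the ball in Example 2.2. Consider the integers $n$ for which every uniformly Hölder continuous, asymptotically $n$-periodic self-mapping of $B$ has displacement zero. They depend on the norm as follows.

| Norm on $B$ | Admissible $n$ |
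|---|---|
| $L^s(D)$, $1\le s<2^*$ | all $n$ |
| $L^{2^*}(D)$ | exactly the prime powers |
| $H_0^1(D)$ | only $n=1$ |

The first row follows from the theorems of Rellich and Schauder, and the second from Theorem 3.2. For the third, give $H_0^1(D)$ an isometric complex structure and take a Lipschitz retraction $R$ of $B$ onto its sphere [20]. For $n\ge2$, the mapping $S=\zeta R$ satisfies $S^{n+1}=S$ and $\|Sx-S^2x\|=|1-\zeta|$. Since $S$ is Lipschitz, its displacement is positive.

**Remark 3.1.** For continuous actions, approximate fixed points cannot be replaced by fixed points in Theorem 3.1(1), even when $w(C)=0$. A separable noncompact $C$ is homeomorphic to $\ell_2$ [21], and so it has fixed-point-free homeomorphisms of every period $n\ge2$ [22]. We do not decide whether Hölder mappings of prime-power period must have exact fixed points when $w(C)=0$. Nor do we determine the admissible prime powers for each individual set with $w(C)>0$.

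## References

1. Klee VL: **Some topological properties of convex sets.** *Trans Am Math Soc* 1955, **78**:30-45.
2. Lin PK, Sternfeld Y: **Convex sets with the Lipschitz fixed point property are compact.** *Proc Am Math Soc* 1985, **93**:633-639.
3. Goebel K, Kirk WA: **A fixed point theorem for transformations whose iterates have uniform Lipschitz constant.** *Studia Math* 1973, **47**:135-140.
4. Goebel K, Złotkiewicz E: **Some fixed point theorems in Banach spaces.** *Colloq Math* 1971, **23**:103-106.
5. Barroso CS, Ferreira V: **Retraction methods and fixed point free maps with null minimal displacements on unit balls.** arXiv:2307.12958.
6. Qu DN, Cheng CZ: **A strong convergence theorem on solving common solutions for generalized equilibrium problems and fixed-point problems in Banach space.** *Fixed Point Theory Appl* 2011, **2011**:17.
7. Smith PA: **Fixed-point theorems for periodic transformations.** *Am J Math* 1941, **63**:1-8.
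8. Conner PE, Floyd EE: **On the construction of periodic maps without fixed points.** *Proc Am Math Soc* 1959, **10**:354-360.
9. Munkholm HJ: **On the Borsuk–Ulam theorem for $Z_{p^a}$ actions on $S^{2n-1}$ and maps $S^{2n-1}\to R^m$.** *Osaka J Math* 1970, **7**:451-456.
10. Jackowski S: **A fixed-point theorem for $p$-group actions.** *Proc Am Math Soc* 1988, **102**:205-208.
11. Bartsch T: **On the existence of Borsuk–Ulam theorems.** *Topology* 1992, **31**:533-543.
12. van Mill J, West JE: **Fixed-point sets of semifree group actions on infinite-dimensional compact convex sets and their manifolds.** arXiv:2610.09561.
13. Clifford AH, Preston GB: *The Algebraic Theory of Semigroups, Volume I.* American Mathematical Society, Providence; 1961.
14. James RC: **Super-reflexive spaces with bases.** *Pac J Math* 1972, **41**:409-419.
15. Gérard P, Meyer Y, Oru F: **Inégalités de Sobolev précisées.** *Séminaire Équations aux Dérivées Partielles, École Polytechnique* 1996-1997, Exposé IV.
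16. Bahouri H, Cohen A, Koch G: **A general wavelet-based profile decomposition in the critical embedding of function spaces.** *Confluentes Math* 2011, **3**:387-411.
17. Segal G: **Equivariant $K$-theory.** *Publ Math IHÉS* 1968, **34**:129-151.
18. Lang U, Schlichenmaier T: **Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions.** *Int Math Res Not* 2005, **2005**(58):3625-3655.
19. Bredon GE: *Introduction to Compact Transformation Groups.* Academic Press, New York; 1972.
20. Benyamini Y, Sternfeld Y: **Spheres in infinite-dimensional normed spaces are Lipschitz contractible.** *Proc Am Math Soc* 1983, **88**:439-445.
21. Dobrowolski T, Toruńczyk H: **Separable complete ANR's admitting a group structure are Hilbert manifolds.** *Topology Appl* 1981, **12**:229-235.
22. Klee VL: **Convex bodies and periodic homeomorphisms in Hilbert space.** *Trans Am Math Soc* 1953, **74**:10-43.
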